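\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ \ }
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\LARGE Solving Ill-Conditioned Generalized Support Vector Machines
from Noisy Evaluations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textit{Abstract:} \ The variational inequality of a generalized
support vector machine has a unique solution when its operator is
$L$-Lipschitz and $\alpha$-strongly monotone on $\R^n$. We show that this
solution can be found with mean square error $\eps^2$ from
$(1+\gamma)N+O_\gamma\big(n(1+\sqrt N)\ell\big)$ unbiased evaluations of
variance $\sigma^2$, in expectation. Here $N=\sigma^2/(\alpha\eps)^2$, the
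number $\gamma>0$ is arbitrary, and the condition number $L/\alpha$ enters only
through the single logarithm $\ell$. Earlier bounds are of order $N+L/\alpha$ or
$n+nN$, up to logarithms. The leading term is optimal, including its constant.
We also prove that the term mixing $n$ and $N$ cannot be removed from bounds
that are uniform in $L$.

\noindent\hrulefill

\section{Support Vector Machine}

Training a support vector machine \cite{CV} is a convex problem, and its
optimality condition is a variational inequality. Qi, Silvestrov and Nazir
\cite{QSN} based their generalized support vector machine (GSVM) on such an
inequality. Their main result, Theorem 2.10, gives a unique solution when the
operator is $L$-Lipschitz and $\alpha$-strongly monotone; see \cite{FP} for the
classical theory. Put $\kappa=L/\alpha$. The contraction in their proof reduces
the error from $R$ to $\eps$ in $O(\kappa^2\ln(R/\eps))$ exact evaluations of
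the operator.

In learning problems the operator is often known only up to noise. Suppose that
the noise has mean zero and variance at most $\sigma^2$, and put
\[
N=\frac{\sigma^2}{\alpha^2\eps^2}.
\]
Two kinds of guarantee are known. Stochastic extragradient and extrapolation
methods \cite{JNT,KLL} pay for the condition number. The bound of Kotsalis, Lan
and Li \cite{KLL} is $O(N+\kappa\ln(R/\eps))$ evaluations, which is optimal when
the dimension is unrestricted. Cutting plane methods \cite{NY,NOR} need only
$O(n\ln(\kappa R/\eps))$ exact evaluations. A lower bound within a factor
$\ln n$ for weak contractions is proved in \cite{DGM}, and the dependence on the
dimension for exact smooth convex minimization is studied in \cite{AllDim}.
Under noise, however, every cut is computed from a batch of about $N$ samples
\cite{GGE}, and the total becomes $n+nN$, up to logarithms.

The closest work is that of Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} on
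convex minimization. They replace the product $nN$ by the sum $n+N$ when the
noise is isotropic, that is, of size $\sigma/\sqrt n$ in every direction. Under
a variance bound alone their bound retains the product, and they ask whether the
sum is attainable. To our knowledge, the best previous guarantee under a
variance bound is therefore $\min\{N+\kappa,\ n+nN\}$, up to logarithms.

Here we keep the hypotheses of \cite[Theorem 2.10]{QSN} and prove that
\begin{equation}
(1+\gamma)N+C\gamma^{-7}\,n\,(1+\sqrt N)\,\ln\frac{2\kappa R}{\eps}
\tag{1.1}
\end{equation}
evaluations suffice in expectation, for every $\gamma\in(0,1]$ (Theorem 2.9).
The noise may be heavy tailed, and its direction may depend on the point. For
ill-conditioned problems, (1.1) gains a factor $\min\{n,\sqrt N\}$, up to
logarithms. Once $N$ is much larger than $n^2\ln^2(2\kappa R/\eps)$, the cost is
$(1+o(1))N$, which is needed even when $\kappa=1$ (Proposition 2.11). The proof
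uses only a bound on the size of the operator, and no Lipschitz constant. In
that generality the sum $n+N$ is not attainable (Theorem 2.12).

The method combines the center of gravity method \cite{NY} with continuous
exponential weights, whose Gaussian case is gradient descent \cite{HEK}.
Exponential weights were combined with a shrinking region, for bandit problems,
in \cite{BEL}. The new point is the division of work between the two updates. If
the operator is small relative to the current covariance, a cheap noisy step
makes progress. If it is large, a cut needs only relative accuracy, and about
$\sqrt N$ samples are enough.

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner
product, and $t_+=\max\{t,0\}$. The letters $C,C_1,c_1$ denote positive absolute
constants, and $C$ may change from line to line.

\bigskip
\noindent{\Large Linear Classifiers and Noise}
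\medskip

\noindent For examples $(x_i,y_i)\in\R^n\times\{-1,1\}$, $i=1,\dots,l$, the
linear classifier with squared hinge loss minimizes
\[
G(w)=\frac\alpha2\|w\|^2+\frac1l\sum_{i=1}^l\big(1-y_i\ip{w}{x_i}\big)_+^2 .
\]
The derivative $G'$ is $\alpha$-strongly monotone and has Lipschitz constant at
most $\alpha+2\max_i\|x_i\|^2$. Thus $\kappa$ can be very large for weak
regularization or badly scaled data. Sampling, unbiased rounding and
deliberately added noise lead to the following model.

\head{Definition 1.1.} Let $K\subseteq\R^n$ and $F:K\to\R^n$. A \emph{noisy
evaluation} of $F$ at $x\in K$ is a random vector $g$ such that, conditionally
on everything that happened before,
\[
\E g=F(x),\qquad \E\|g-F(x)\|^2\le\sigma^2 .
\]
A \emph{method} knows $K$ and the numerical parameters of the problem. It
chooses points of $K$ adaptively, possibly at random, and returns a point of
$K$. Its \emph{cost} is the expected number of evaluations. Other computations
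are not counted.

\section{Generalized Support Vector Machines}

The GSVM problem for an operator $F$, written $G'$ in \cite{QSN}, on a nonempty
closed convex set $K$ is to find $w^*\in K$ with
\begin{equation}
\ip{F(w^*)}{x-w^*}\ge0\quad\text{for all }x\in K. \tag{2.1}
\end{equation}
The inequality displayed in \cite{QSN} is the case $K=\R^n$, and the fixed point
equation in their proof is the case $K=\R^n_+$. We do not assume that $F$ is a
gradient.

\head{Definition 2.1.} A problem is \emph{admissible} with parameters
$\alpha>0$, $D>0$ and $B\ge\alpha D$ if $K$ is compact and convex with diameter
at most $D$, the map $F$ is measurable with $\|F\|\le B$ on $K$, and there are
$w^*\in K$ and a measurable $\Delta:K\to[0,\infty)$ such that
\begin{equation}
\ip{F(x)}{x-w^*}\ge\alpha\|x-w^*\|^2+\Delta(x)\quad\text{for all }x\in K.
\tag{2.2}
\end{equation}
The function $\Delta$ is needed only in Corollary 2.10.

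\head{Example 2.2.} Let $F$ be $L$-Lipschitz and $\alpha$-strongly monotone on a
closed convex set $K$, and let $w^*$ solve (2.1). Adding (2.1) to the strong
monotonicity inequality gives (2.2) with $\Delta=0$. If $w_0\in K$ and
$\|F(w_0)\|\le\alpha R$, then (2.2) gives $\|w_0-w^*\|\le R$. So the restriction
of $F$ to $\{x\in K:\|x-w_0\|\le R\}$ is admissible with $D=2R$ and $B=2LR$.
$\square$

\medskip
We may assume that $K$ is not a single point. Densities are taken with respect
to Lebesgue measure on the affine hull of $K$.

\head{Definition 2.3.} A probability density $p$ on $K$ has \emph{curvature}
$P>0$ if $-\ln p(u)-\frac P2\|u\|^2$ is convex. Let $c$ be its mean. For
$v\in\R^n$ and another density $\nu$, put
\[
|v|_p^2=\E_{u\sim p}\ip{v}{u-c}^2,\qquad
\Lambda(v)=\ln\E_{u\sim p}\,e^{\ip{v}{c-u}},\qquad
\mathrm{KL}(\nu,p)=\int\nu\ln\frac\nu p .
\]
The function $\Lambda$ is convex and nonnegative.

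\head{Proposition 2.4.} \textit{Let $p$ have curvature $P$ and mean $c$.}
\begin{enumerate}
\item[(i)] $|v|_p^2\le\|v\|^2/P$ \textit{and} $\Lambda(v)\le\|v\|^2/(2P)$.
\item[(ii)] \textit{If $|v|_p\le1/2$, then $\Lambda(v)\le6|v|_p^2$.}
\item[(iii)] \textit{If $|v|_p>0$, then
$\ln\E_{u\sim p}\exp\big(-\ip{v}{u-c}_+/|v|_p\big)\le-1/25$.}
\item[(iv)] \textit{If $\nu$ has mean $\bar\nu$, then
$\|c-\bar\nu\|^2\le2\,\mathrm{KL}(\nu,p)/P$.}
\end{enumerate}

\noindent\textbf{Proof.} \ The variance bound in (i) is the Brascamp--Lieb
inequality \cite{BL} for linear functions. Every exponential tilt of $p$ also
has curvature $P$. Hence the second derivative of $t\mapsto\Lambda(tv)$ is at
most $\|v\|^2/P$, and (i) follows.

Linear images of log-concave laws are log-concave. A real log-concave variable
$Z$ with mean $0$ and variance $1$ satisfies $\Pr(Z\ge0)\ge1/e$, has density at
most $1$, and satisfies $\Pr(|Z|>t)\le e^{1-t}$; see \cite[Section 5]{LV}. The
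last fact gives $\E|Z|^j\le e\,j!$. Thus
$\E e^{tZ}\le1+e\sum_{j\ge2}t^j\le1+6t^2$ for $0\le t\le1/2$, which proves (ii).
The first two facts give
\[
1-\E e^{-Z_+}=\int_0^\infty e^{-t}\Pr(Z>t)\,dt
\ge\int_0^{1/e}e^{-t}\Big(\frac1e-t\Big)dt\ge\frac{e^{-1/e}}{2e^2}>\frac1{25},
\]
which proves (iii). Finally, Jensen's inequality gives
$\ip{v}{c-\bar\nu}\le\mathrm{KL}(\nu,p)+\Lambda(v)$. Take $v=P(c-\bar\nu)$ and
use (i) to get (iv). $\square$

\head{Definition 2.5.} Consider an admissible problem, an accuracy
$0<\eps\le D$ and an integer $m\ge100$. With $N=\sigma^2/(\alpha\eps)^2$, put
\begin{gather*}
\theta=\frac1m,\qquad \ell=1+\ln\frac{BD}{\alpha\eps^2},\qquad
H=m^2n\ell,\qquad A=10^4m^2H,\\
Y=\frac Nm+mA(1+\sqrt N),\qquad k=\frac HY,\qquad q=\frac AY,\qquad
h=\theta\sqrt k,\\
P_*=\frac{2H}{\eps^2},\qquad \lambda=\frac{\sqrt{P_*}}{\alpha Y},\qquad
b=\big\lceil1+100m^3\sqrt N\big\rceil .
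\end{gather*}
A \emph{trial} maintains a density $p$ on $K$ and a number $P$. It starts with
$p(u)\propto\exp(-\|u-w_0\|^2/(2D^2))$, for any $w_0\in K$, and $P=P_0=D^{-2}$.
In each round, let $c$ be the mean of $p$ and let $\eta=\lambda\sqrt P$. All
evaluations of the round are made at $c$. The trial performs (I) with
probability $q$, and (II) otherwise.
\begin{enumerate}
\item[(I)] Let $\hat g$ be the average of $b$ evaluations. If
$\eta|\hat g|_p\ge h$, make a \emph{cut}: multiply $p(u)$ by
\[
\exp\big(-\ip{\hat g}{u-c}_+/|\hat g|_p\big)
\]
and normalize.
\item[(II)] Make one evaluation $g'$. If $\eta|g'|_p\le2m\sqrt k$, make a
\emph{step}: let $g$ be the average of $m$ further evaluations, multiply $p(u)$
by
\[
\exp\big(\eta\ip{g}{c-u}-\eta\alpha\|c-u\|^2\big),
\]
normalize, and replace $P$ by $P+2\alpha\eta$.
\end{enumerate}
If the test in the chosen branch fails, $p$ and $P$ stay as they are. The trial
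stops and \emph{succeeds} as soon as $P\ge P_*$. It stops and \emph{fails} if
this has not happened after $T=\lceil mY\rceil$ rounds.

\medskip
At all times $p$ has curvature $P$. The definitions give
\begin{equation}
q=10^4m^2k\le\theta,\qquad \lambda^2\sigma^2=\frac{2kN}{Y}\le2mk,\qquad
\beta:=\frac{\lambda^2\sigma^2}{h^2b}\le\frac{\theta^2}{50A}. \tag{2.3}
\end{equation}
In particular $\sqrt k\le\theta^{3/2}/100$. Every round starts with $P<P_*$.
Together with Proposition 2.4(i), this gives
\begin{equation}
\eta\le\frac{2k}{\alpha\eps^2},\qquad
\eta|v|_p\le\lambda\|v\|,\qquad
\Lambda(\eta v)\le\tfrac12\lambda^2\|v\|^2. \tag{2.4}
\end{equation}

For the analysis, put $\rho=\theta^4\alpha\eps^2/B\le\theta^4\eps$. Let $\nu$ be
the uniform density on $w^*+(\rho/D)(K-w^*)$. This set lies in $K$, within
distance $\rho$ of $w^*$. Our potential is $\Phi=\mathrm{KL}(\nu,p)\ge0$. The
initial density is at least $e^{-1/2}/\mathrm{vol}(K)$, so
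\begin{equation}
\Phi_0\le n\ln(D/\rho)+\tfrac12=n(\ell-1+4\ln m)+\tfrac12\le\theta H. \tag{2.5}
\end{equation}
Call a round \emph{flat} if $\eta|F(c)|_p\le2h$, and \emph{steep} otherwise. The
type of a round is determined by the past, although the method does not know it.

\head{Proposition 2.6.} \textit{Let $\Phi$ and $\Phi^+$ be the potential before
and after a round. Let $I=1$ if the round makes a step, and $I=0$ otherwise.
Conditionally on the past,}
\[
\E\big[\Phi^+-\Phi+I\eta\Delta(c)\big]\le\frac{\theta^2}{2Y}\,\Phi+
\begin{cases}(1+27\theta)k&\text{in a flat round,}\\
-mk&\text{in a steep round.}\end{cases}
\]
\textit{A flat round makes a step with probability at least $1-2\theta$.}

\medskip
\noindent\textbf{Proof.} \ Multiplying $p$ by $e^{\psi}$ and normalizing changes
$\Phi$ by $\ln\E_pe^\psi-\E_\nu\psi$. For $u$ in the support of $\nu$, (2.2) and
$\alpha D\le B$ give
\begin{equation}
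\ip{F(c)}{u-c}\le B\rho,\qquad
\ip{F(c)}{c-u}-\alpha\|c-u\|^2\ge\Delta(c)-3B\rho. \tag{2.6}
\end{equation}
By (2.4), $\eta B\rho\le2\theta^4k$.

\smallskip
\noindent\textbf{Cuts:} Put
$X=(\eta/h)\,\|\hat g-F(c)\|\;\E_\nu\|u-c\|$. By Proposition 2.4(iii), (2.6) and
$|\hat g|_p\ge h/\eta$, a cut changes $\Phi$ by at most
\[
-\frac1{25}+\frac{\eta B\rho}h+X\le-\frac1{50}+\frac{\eta B\rho}h+\frac{25}2X^2 .
\]
Proposition 2.4(iv) gives $\E_\nu\|u-c\|^2\le2\Phi/P+\rho^2$, so
$\E X^2\le\beta(2\Phi+P_*\rho^2)$. Let $\pi_0$ be the probability of a cut,
given that branch (I) is chosen. By (2.3), this branch contributes at most
\begin{align}
&-\frac{q\pi_0}{50}+2\theta^3q\sqrt k+\frac{\theta^2}{4Y}(2\Phi+P_*\rho^2)
\notag\\
&\qquad\le-\frac{q\pi_0}{50}+\frac{\theta^2}{2Y}\Phi+200\theta^{5/2}k+\theta^{10}k
\le-\frac{q\pi_0}{50}+\frac{\theta^2}{2Y}\Phi+\frac{\theta k}2 \tag{2.7}
\end{align}
to the expectation. In a steep round, the test in (I) can fail only if
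$\lambda\|\hat g-F(c)\|>h$. This has probability at most $\beta\le1/2$. Hence
$q\pi_0/50\ge100m^2k$ in a steep round.

\smallskip
\noindent\textbf{Steps:} The logarithm of the normalizing constant of a step is
at most $\Lambda(\eta g)$. The decision to step is made before $g$ is drawn, so
$g$ still has conditional mean $F(c)$. By (2.6), branch (II) contributes at most
\begin{equation}
\E[I\Lambda(\eta g)]+3\eta B\rho\le\E[I\Lambda(\eta g)]+\frac{\theta k}2 .
\tag{2.8}
\end{equation}
In a flat round, $|\eta F(c)/\theta|_p\le2\sqrt k\le1/2$. Convexity of
$\Lambda$, Proposition 2.4(ii) and (2.4) give
\[
\Lambda(\eta g)\le\theta\Lambda\Big(\frac{\eta F(c)}\theta\Big)
+(1-\theta)\Lambda\Big(\frac{\eta(g-F(c))}{1-\theta}\Big)
\le24\theta k+\frac{\lambda^2\|g-F(c)\|^2}{2(1-\theta)} .
\]
Since $\lambda^2\sigma^2/m\le2k$, we get
$\E[I\Lambda(\eta g)]\le(1+26\theta)k$.

In a steep round we compare $g$ with $g'$ instead. If $I=1$, then
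$|2\eta g'|_p\le4m\sqrt k\le1/2$, and therefore
\[
\Lambda(\eta g)\le\tfrac12\Lambda(2\eta g')+\tfrac12\Lambda\big(2\eta(g-g')\big)
\le48m^2k+\lambda^2\|g-g'\|^2 .
\]
Thus $\E[I\Lambda(\eta g)]\le48m^2k+2\lambda^2\sigma^2\le50m^2k$. Adding (2.7)
and (2.8) proves the inequality in both cases.

Finally, in a flat round the test in (II) can fail only if
$\lambda\|g'-F(c)\|>2m\sqrt k-2h\ge m\sqrt{2k}$. By (2.3) this has probability
at most $\theta$. So a step is made with probability at least
$(1-q)(1-\theta)\ge1-2\theta$. $\square$

\head{Proposition 2.7.} \textit{Let $\tau$ be the number of rounds of a trial,
and let $\Phi_\tau$ be its final potential. Then}
\[
\E\tau\le(1+6\theta)Y,\qquad
\E\Big[\Phi_\tau+\sum_{\rm steps}\eta\Delta(c)\Big]\le(1+35\theta)H,
\]
\textit{and the trial fails with probability at most $2\theta$.}

\medskip
\noindent\textbf{Proof.} \ Put $y=\sqrt P/(\alpha\lambda)$. A step replaces $y$
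by $\sqrt{y^2+2y}$, and the trial succeeds when $y\ge Y$. Every step increases
$y+2\ln y$ by at least $1$. Indeed, $2\ln y$ increases by $\ln(1+2/y)$, which
exceeds $1$ if $y\le1$. If $y>1$, this increase is at least $1/(2y)$, while $y$
increases by $2/(1+\sqrt{1+2/y})\ge1-1/(2y)$. So the number of steps is at most
\[
1+Y+\ln(P_*/P_0)\le Y+\ln(2H)+\ell\le(1+\theta)Y .
\]
By the last assertion of Proposition 2.6, the expected number of flat rounds is
at most $(1+\theta)Y/(1-2\theta)\le(1+4\theta)Y$.

Let $M=\max_{j\le T}\E\Phi_{\min\{j,\tau\}}$, which is finite by
Proposition 2.6. Let $S_j$ be the number of steep rounds among the first
$\min\{j,\tau\}$ rounds. Sum Proposition 2.6 over these rounds, and use (2.5),
$T\le2mY$ and $kY=H$. This gives
\begin{align*}
\E\Big[\Phi_{\min\{j,\tau\}}+\sum_{\text{steps up to }j}\eta\Delta(c)+mkS_j\Big]
&\le\theta H+(1+27\theta)(1+4\theta)H+\theta M\\
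&\le(1-\theta)(1+35\theta)H+\theta M .
\end{align*}
All terms on the left are nonnegative. Maximizing over $j$ shows that
$M\le(1+35\theta)H$, so the right side is at most $(1+35\theta)H$. Taking $j=T$
proves the second claim, and also gives $\E S_T\le2\theta Y$. Hence
$\E\tau\le(1+6\theta)Y$. A failed trial has $\tau\ge mY$, so Markov's inequality
completes the proof. $\square$

\head{Theorem 2.8.} \textit{Let $0<\gamma\le1$ and $0<\eps\le D$. There is a
method which, on every admissible problem with parameters $\alpha,D,B$, returns
$\hat w$ with $\E\|\hat w-w^*\|^2\le\eps^2$ at cost at most}
\[
(1+\gamma)N+C\gamma^{-7}n(1+\sqrt N)\Big(1+\ln\frac{BD}{\alpha\eps^2}\Big).
\]
\textit{If $\Delta$ is convex, the same run gives $\bar w\in K$ with
$\E\Delta(\bar w)\le2\alpha\eps^2$.}

\medskip
\noindent\textbf{Proof.} \ Take $m=\lceil100/\gamma\rceil$ and repeat trials
until one succeeds. Let $\hat w$ be the mean of the final density of the
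successful trial. Let $\bar w=\sum\eta c/\sum\eta$, where both sums run over the
steps of that trial.

Proposition 2.7 holds for each trial conditionally on the earlier ones. So, for
the successful trial,
\[
\E\Big[\Phi_\tau+\sum\eta\Delta(c)\Big]\le\frac{1+35\theta}{1-2\theta}H
\le(1+38\theta)H .
\]
Proposition 2.4(iv) gives
$\|\hat w-\bar\nu\|^2\le2\Phi_\tau/P_*=\eps^2\Phi_\tau/H$, and we have
$\|\bar\nu-w^*\|\le\theta\eps$. Therefore
$\E\|\hat w-w^*\|^2\le(1+20\theta)^2\eps^2$. Moreover,
\[
\sum\eta\ge\frac{P_*-P_0}{2\alpha}\ge\frac{H-1/2}{\alpha\eps^2}.
\]
For convex $\Delta$, Jensen's inequality now gives
$\E\Delta(\bar w)\le2\alpha\eps^2$.

Conditionally on the past, a round uses at most $m+1+qb$ evaluations on average.
The expected number of trials is at most $1/(1-2\theta)$. So the cost is at most
\[
\frac{1+6\theta}{1-2\theta}\big((m+1)Y+Ab\big)
\le(1+9\theta)(1+\theta)N+Cm^7n\ell(1+\sqrt N).
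\]
Finally, run the method with $\eps/(1+20\theta)$ in place of $\eps$. This
multiplies $N$ by $(1+20\theta)^2$ and increases $\ell$ by less than $1$. Since
$(1+9\theta)(1+\theta)(1+20\theta)^2\le1+60\theta\le1+\gamma$, the theorem
follows. $\square$

\medskip
Our main result is the following strengthening of \cite[Theorem 2.10]{QSN}.

\head{Theorem 2.9.} \textit{Let $K\subseteq\R^n$ be closed and convex, and let
$F$ be $L$-Lipschitz and $\alpha$-strongly monotone on $K$. Let $w_0\in K$
satisfy $\|F(w_0)\|\le\alpha R$, and let $0<\eps\le R$ and $0<\gamma\le1$. Then
the unique solution $w^*$ of the GSVM problem (2.1) can be approximated from
noisy evaluations, with $\E\|\hat w-w^*\|^2\le\eps^2$, at cost at most}
\[
(1+\gamma)\frac{\sigma^2}{\alpha^2\eps^2}
+C\gamma^{-7}\,n\Big(1+\frac{\sigma}{\alpha\eps}\Big)\ln\frac{2LR}{\alpha\eps}.
\]

\noindent\textbf{Proof.} \ Existence and uniqueness are classical \cite{FP}: the
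solutions are the fixed points of the contraction
$x\mapsto\mathrm{proj}_K(x-\alpha L^{-2}F(x))$ of $K$. Apply Theorem 2.8 to the
admissible problem of Example 2.2, for which
$BD/(\alpha\eps^2)=4\kappa R^2/\eps^2$. $\square$

\medskip
The objective in \cite{QSN} is built from the norm $\|w\|$, which is neither
smooth nor strongly convex. The next statement covers such objectives. It
improves the bound $n+n\sigma^2D^2/\delta^2$, up to logarithms, of batched
cutting planes \cite{GGE,MOSZ}.

\head{Corollary 2.10.} \textit{Let $G$ be convex on a compact convex set $K$ of
diameter at most $D$. Let $G'$ be a measurable choice of subgradients with
$\|G'\|\le B_0$ on $K$, and let $\delta>0$. Noisy evaluations of $G'$ give
$\bar w$ with $\E G(\bar w)-\min_KG\le\delta$ at cost}
\[
O\Big(\frac{\sigma^2D^2}{\delta^2}
+n\Big(1+\frac{\sigma D}\delta\Big)\ln\Big(2+\frac{B_0D}\delta\Big)\Big).
\]

\noindent\textbf{Proof.} \ Take $w_0\in K$ and $\alpha=\delta/(3D^2)$, and let
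$w^*$ minimize $G_\alpha(x)=G(x)+\alpha\|x-w_0\|^2$ on $K$. The map
$F(x)=G'(x)+2\alpha(x-w_0)$ is admissible with $B=B_0+2\alpha D$ and
$\Delta=G_\alpha-G_\alpha(w^*)$. Theorem 2.8 with $\eps=D$ and $\gamma=1$ gives
$\E G(\bar w)-\min_KG\le2\alpha D^2+\alpha D^2=\delta$. $\square$

\medskip
We turn to lower bounds. The first is the van Trees inequality \cite{GL} for
sequential sampling. It is not new, and we include it to show that the
coefficient of $N$ in Theorem 2.9 is the right one.

\head{Proposition 2.11.} \textit{Let $K=\R^n$, $w_0=0$ and $L=\alpha$. Every
method with the accuracy guarantee of Theorem 2.9 has worst-case cost at least
$(1-\pi^2\eps^2/R^2)N$.}

\medskip
\noindent\textbf{Proof.} \ Assume that $\sigma>0$ and that the cost is at most
$Q<\infty$. Let $F(x)=\alpha(x-w)$, with Gaussian noise whose coordinates are
independent and have variance $\sigma^2/n$. The $j$-th evaluation is equivalent
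to a Gaussian vector $Z_j$ with mean $w$ and coordinate variance
$v=\sigma^2/(\alpha^2n)$. Put $a=R/\sqrt n$, and draw $w$ from the density
$\varphi(w)=\prod_ia^{-1}\cos^2(\pi w_i/(2a))$ on $[-a,a]^n$. Let $\tau$ be the
number of evaluations, and let
$S=\nabla\ln\varphi(w)+\sum_{j\le\tau}(Z_j-w)/v$. Integration by parts in $w$
gives $\E\ip{\hat w-w}{S}=n$. Wald's identities give
$\E\|S\|^2\le n\pi^2/a^2+nQ/v$. By the Cauchy--Schwarz inequality,
$1\le\eps^2(\pi^2/R^2+\alpha^2Q/\sigma^2)$. $\square$

\medskip
The second bound shows that the factor $1+\sqrt N$ in Theorem 2.8 cannot be
replaced by a power of a logarithm. We use Nemirovski's chain of affine
functions \cite{Nem}. As in the memory lower bound of \cite{MSSV}, the chain is
placed behind a random barrier, so that progress requires many robustly
independent queries. The rows of the barrier are hidden by Bernoulli noise, a
device used in \cite{ACD}.

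\head{Theorem 2.12.} \textit{Let $n$ be sufficiently large and
$C_1\ln n\le N\le n^{3/2}$. Put $\alpha=\eps=1/10$, $D=3$, $B=n^2$ and
$\sigma^2=\alpha^2\eps^2N$. There is a family of admissible problems on a fixed
set $K$, in which $F$ is the Lipschitz continuous gradient of an
$\alpha$-strongly convex function, such that every method with
$\E\|\hat w-w^*\|^2\le\eps^2$ on the family has worst-case cost at least}
\[
c_1\,\frac{nN^{1/8}}{(\ln n)^{9/8}} .
\]

\noindent\textbf{Proof.} \ The notation of Definition 2.5 is not used here, and
$o(1)$ refers to $n\to\infty$. Put
\begin{gather*}
J=\Big\lfloor\Big(\frac N{C_1\ln n}\Big)^{1/8}\Big\rfloor,\qquad
\zeta=\frac1{100J^2},\qquad s=\lceil20\zeta^{-2}\ln n\rceil,\qquad
d=\lfloor n/2\rfloor,\\
r=90J^{3/2},\qquad \Gamma=2r\sqrt{sd},\qquad
Q=\Big\lfloor\frac{dJ}{10\ln n}\Big\rfloor,\qquad
\mu=\frac{\zeta}{nQ(2n)^{Q+2}} .
\end{gather*}
For a large enough $C_1$ we have $4r^2sJ\le\sigma^2$. For large $n$ we also have
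$s+d\le n$. Let $K$ consist of the points $x=(u,v,0)$ with $u\in\R^s$,
$v\in\R^d$ and $\|u\|,\|v\|\le1$.

\smallskip
\noindent\textbf{Construction:} Draw $z_1,\dots,z_{2J}$ uniformly from
$\{\pm s^{-1/2}\}^s$, and draw $a_1,\dots,a_d\in\R^s$ with centered Gaussian
entries of variance $r^2$. Consider the affine \emph{pieces}
\[
f_j(x)=2\sqrt J\ip{z_j}{u}-\frac j{8J}+\omega_j,\qquad
f_{i,\pm}(x)=\pm\big(\Gamma v_i-\ip{a_i}{u}\big)-1+\omega_{i,\pm},
\]
where $j\le2J$, $i\le d$, and the offsets $\omega$ are uniform on $[0,\zeta]$.
All these random choices are independent. There are at most $2n$ pieces. Define
\[
G(x)=\frac\alpha2\|x\|^2+
\max_{\xi}\Big\{\sum_\iota\xi_\iota f_\iota(x)-\frac\mu2\|\xi\|^2\Big\},
\qquad F=\nabla G,
\]
where $\xi$ ranges over probability vectors indexed by the pieces. The function
$G$ is $\alpha$-strongly convex and has a Lipschitz gradient \cite{Nes}. The
maximum lies between $\max_\iota f_\iota-\mu/2$ and $\max_\iota f_\iota$. Call
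$x$ \emph{clear} if one piece exceeds all others at $x$ by more than $\mu$. At a
clear point, $F(x)$ is $\alpha x$ plus the gradient of that piece.

If $x$ is clear and its largest piece is $f_{i,\pm}$, the evaluation returns
\[
\alpha x\pm(-J\chi\,a_i,\ \Gamma e_i,\ 0),
\]
where $e_i$ is the $i$-th unit vector and $\chi$ is a fresh Bernoulli variable
with mean $1/J$. In all other cases it returns $F(x)$. The evaluation is
unbiased and has variance at most $J\max_i\|a_i\|^2$.

Hoeffding's inequality gives, for every fixed $u$ with $\|u\|\le1$,
\begin{equation}
\Pr\big(|\ip{z_j}{u}|>\zeta\big)\le2e^{-s\zeta^2/2}\le2n^{-10}. \tag{2.9}
\end{equation}
By (2.9) and the Gaussian tail bound, with probability $1-o(1)$ we have
\begin{equation}
\|a_i\|\le2r\sqrt s\ \text{ for all }i,\qquad
|\ip{z_j}{z_l}|\le\zeta\ \text{ for all }j\ne l. \tag{2.10}
\end{equation}
Our family consists of the problems satisfying (2.10). They have variance at
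most $\sigma^2$ and $\|F\|\le1+2\sqrt J+2\Gamma\le n^2$ on $K$. They are
admissible, with $w^*=(u^*,v^*,0)$ the minimizer of $G$ on $K$.

To locate $w^*$, take $u^\circ=-\sum_jz_j/(2\sqrt J)$ and
$v_i^\circ=\ip{a_i}{u^\circ}/\Gamma$. By (2.10), this defines a point of $K$ at
which every piece is at most $-0.97$. Thus $G(w^*)\le-0.87$, and every piece is
at most $-0.85$ at $w^*$. Hence $\ip{z_j}{u^*}\le-0.3/\sqrt J$ for all $j$.
Since $\|\sum_{l>J}z_l\|^2\le1.01J$, we obtain
\begin{equation}
|\ip{z_l}{u}|\le\zeta\ \text{ for all }l>J
\quad\Longrightarrow\quad\|u-u^*\|>\tfrac14. \tag{2.11}
\end{equation}

Suppose that a method has the required accuracy and cost at most $Q/10$. Stop it
after $Q$ evaluations, returning $0$ if it has not finished, and add dummy
queries if it finishes earlier. By Markov's inequality, its error on each member
of the family is at most $1/4$ with probability at least $1-0.1-0.16$. We show
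that on the random problem this probability is $o(1)$.

Fix the random seed of the method and the coins $\chi_1,\dots,\chi_Q$. The mean
of $\sum\chi_t$ is at most $d/(10\ln n)$, so we may assume that
$\sum\chi_t\le d/2$. In the \emph{ideal run}, every query is answered according
to its largest piece as if it were clear, with ties broken in a fixed order.

A \emph{record} is a list of $Q$ names of pieces. There are at most $(2n)^Q$
records. Its \emph{replay} is the run in which the answers follow the named
pieces, whether or not they are largest. A row $a_i$ is \emph{disclosed} by a
record if $f_{i,+}$ or $f_{i,-}$ is named at a time $t$ with $\chi_t=1$. The
queries of a replay depend only on the $z_j$ and the disclosed rows. The ideal
run is the replay of its own record.

\smallskip
\noindent\textbf{All queries are clear:} A replay is independent of the offsets.
So it has a query that is not clear with probability at most
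$Q(2n)^2\cdot2\mu/\zeta$. Summing over all records gives $2/n$. With probability
$1-o(1)$, the true run is therefore the ideal run.

\smallskip
\noindent\textbf{Progress requires independent queries:} Let $t_j$ be the first
time at which the ideal run is answered by some $f_l$ with $l\ge j$, and let
$t_j=\infty$ if there is none. Let \emph{run $j$} be the ideal run with
$f_j,\dots,f_{2J}$ deleted. It is independent of $z_j,\dots,z_{2J}$. Its queries
agree with those of the ideal run up to and including time $t_j$, and so does
its output if $t_j=\infty$.

By (2.9) and a union bound, the following hold for all $j\le J+1$ with
probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The $u$-parts of all queries and of the output of run $j$ satisfy
$|\ip{z_l}{u}|\le\zeta$ for all $l\ge j$.
\item[(b)] Let $V$ be spanned by the $u$-parts of the queries at which
$f_2,\dots,f_{j-1}$ first appear in run $j$, if they do, and of any one further
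query of run $j$. Then the projection of $z_j$ onto $V$ has norm at most
$\sqrt J\zeta$.
\end{enumerate}
For (b), apply (2.9) to an orthonormal basis of each of these at most $Q$
subspaces, which have dimension at most $J$.

Assume (a), (b) and $t_{J+1}\le Q$. At time $t_j$, for $l>j$, (a) gives
$f_j-f_l\ge1/(8J)-5\sqrt J\zeta>0$. So the answer at time $t_j$ is $f_j$, and
$t_1<\dots<t_{J+1}$. For $1\le j\le J$, let $(u^j,v^j,0)$ be the query at time
$t_{j+1}$. Its largest piece is $f_{j+1}$, which is negative there by (a).
Comparing $f_{j+1}$ with the pieces $f_{i,\pm}$ gives
\begin{equation}
|\Gamma v_i^j-\ip{a_i}{u^j}|\le1\qquad(1\le i\le d,\ 1\le j\le J). \tag{2.12}
\end{equation}
Comparing it with $f_j$ gives $2\sqrt J\ip{z_j}{u^j}\le3\sqrt J\zeta-1/(8J)$, so
$\ip{z_j}{u^j}\le-0.047J^{-3/2}$. By (b), the projection of $z_j$ onto the span
of $u^1,\dots,u^{j-1}$ has norm at most $0.01J^{-3/2}$. Therefore
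\begin{equation}
\mathrm{dist}\big(u^j,\mathrm{span}\{u^1,\dots,u^{j-1}\}\big)
\ge\frac1{30J^{3/2}}\qquad(1\le j\le J). \tag{2.13}
\end{equation}

\smallskip
\noindent\textbf{Counting:} Fix a record in which $f_2,\dots,f_{J+1}$ all
appear, and define $u^j,v^j$ from their first appearances in its replay.
Condition on the $z_j$ and the disclosed rows. This fixes all $u^j,v^j$, and at
least $d/2$ rows remain independent Gaussian vectors.

Suppose that (2.13) holds, and let $a_i$ be such a row. Given
$\ip{a_i}{u^1},\dots,\ip{a_i}{u^{j-1}}$, the variable $\ip{a_i}{u^j}$ is
Gaussian with standard deviation at least $3$. It falls in a given interval of
length $2$ with probability at most $2/(3\sqrt{2\pi})<1/e$. So the replay
satisfies both (2.12) and (2.13) with probability at most $e^{-dJ/2}$. The sum
over all records is at most $(2n)^Qe^{-dJ/2}\le e^{-3dJ/10}$.

Consequently $t_{J+1}=\infty$ with probability $1-o(1)$. In that case (a) and
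(2.11) show that the error exceeds $1/4$. This contradiction proves that the
cost exceeds $Q/10$, which is the stated bound. $\square$

\head{Example 2.13.} Let $\kappa=n^{10}$, $R=n\eps$ and $N=n^3$. The bound of
\cite{KLL} is of order $n^{10}$ and that of batched cutting planes is of order
$n^4$, up to logarithms. Theorem 2.9 with $\gamma=n^{-1/15}$ gives
$(1+o(1))n^3$. By Proposition 2.11, the optimal cost is therefore
$(1+o(1))n^3$. $\square$

\head{Example 2.14.} Let $N=n$, with the other parameters as in Theorem 2.12.
Batched cutting planes cost about $n^2$, and an additive bound would be about
$n$. Theorems 2.8 and 2.12 place the optimal cost between
$c_1(n/\ln n)^{9/8}$ and $Cn^{3/2}\ln n$. For strongly convex functions, a small
error in value implies a small error in distance. So the additive bound asked
for in \cite{MOSZ} fails for convex minimization when queries are confined to
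the feasible set. $\square$

\bigskip
\noindent\textbf{Conclusion.} Under the hypotheses of \cite[Theorem 2.10]{QSN},
the GSVM solution can be computed from noisy evaluations at the optimal
statistical cost, plus a term in which the condition number appears only inside
a logarithm. Three questions remain open. First, the best exponent of $N$ in the
mixed term of Theorem 2.8 lies between $1/8$ and $1/2$, and we have not
determined it. Second, the Lipschitz constants in Theorem 2.12 are exponentially
large, so that theorem does not exclude an additive bound with a factor
$\ln\kappa$. Third, the method uses means and variances of explicit log-concave
densities, and we have not analyzed the arithmetic cost of approximating them.

\end{document}
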